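# Stepwise variable selection in model-based discriminant analysis need not terminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable selection procedure of Maugis, Celeux and Martin-Magniette embeds a stepwise regression in a stepwise search for discriminant variables. It is shown that this search can run forever, already with two classes. For linear discriminant analysis, three variables suffice and two do not. Moreover, the linear search cycles with probability tending to one in a Gaussian model with fixed coefficients, six discriminant variables and about $n^{1.1}$ redundant ones, $n$ being the sample size. For both linear and quadratic discriminant analysis, deciding whether the search stops is PSPACE-complete, and it can visit $2^{\Omega(Q)}$ subsets of $Q$ variables on well-conditioned data of polynomial size. Finally, a gap between the entry and removal thresholds cannot guarantee termination if it is below $(\lfloor\sqrt Q\rfloor-1)^2\ln n$. A gap of $(Q-1)\ln n$ does guarantee it when each selected regression is also compared with the full one.

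*AMS subject classification:* 62H30, 68Q17

*Keywords:* Variable selection; Gaussian classification models; Stepwise algorithms; BIC; PSPACE-completeness

## 1. Introduction

Linear and quadratic discriminant analysis (LDA and QDA) estimate a Gaussian density in each class. Their number of parameters is quadratic in the number of predictors, so the predictors often have to be selected. Since the subsets cannot all be examined, variables are commonly included and excluded one at a time.

Raftery and Dean [13] based these decisions, in clustering, on a BIC comparison in which a rejected variable is regressed on all the selected ones. Murphy et al. [11] carried this approach over to classification. Maugis et al. [7,8] refined it by letting a second stepwise algorithm choose the regressors, and adapted the refinement to discriminant analysis in [9]; see [4] for a review. The consistency theorem of [9] concerns the exact maximizer of a criterion, whereas the method is run through the two embedded algorithms. Later work found these algorithms slow and replaced the outer one by a ranking [2], whose consistency in clustering is studied in [5]. To our knowledge, it has not been determined whether the embedded search always ends.

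For ordinary stepwise regression the question is settled: Miller [10] proves convergence, when the removal threshold does not exceed the entry threshold, by means of an objective which improves at each move. Searches with such an objective can still be slow, and their output can be PSPACE-hard to predict, as for local max-cut [16] and $k$-means [15]. Without an objective, convergence questions can themselves be PSPACE-complete, as in game dynamics [3].

The purpose of this paper is to show that the search of [9] belongs to the last category, and to measure how much it must be changed to obtain a guarantee. Selecting the regressors destroys the objective, and the resulting scores can be programmed through the covariance matrix. Two devices are borrowed. Perturbations of the identity matrix are used to realize Gaussian conditional independence patterns in [6], and the simulation of space-bounded machines by networks of binary units is classical [3,12].

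The paper is organized as follows. Section 2 recalls the procedure. Section 3 states the results, and Section 4 gives a numerical example which can be checked by hand. After a short discussion, the proofs are collected in Appendices A–D.

## 2. The variable selection procedure

### 2.1. The models in competition

We observe $Q$ variables on $n$ subjects from two classes, labelled $Y=\pm1$. Class $k\in\{1,2\}$ has size $n_k$, empirical mean $\bar x_k$ and maximum likelihood covariance matrix $W_k$. The pooled and total covariance matrices are
$$W=\frac{n_1W_1+n_2W_2}{n},\qquad T=W+dd',\qquad\text{where } d=\frac{\sqrt{n_1n_2}}{n}(\bar x_1-\bar x_2).$$
A subscript $S$ denotes restriction to a variable subset, and $S+j$ stands for $S\cup\{j\}$. The submatrices met by the search are assumed nonsingular. We write $\sigma^2(j|R)$ for the mean squared residual of the regression, with intercept, of $x^j$ on $x^R$. Throughout, $\eta=\sqrt{\ln n/n}$.

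Up to a constant,
$$\mathrm{BIC}_{\rm reg}(j|R)=-n\ln\sigma^2(j|R)-(|R|+2)\ln n .$$
For $j\notin S$, the inner algorithm FSAR [9, Appendix D] starts from $R=\emptyset$ and alternates best additions and best deletions within $S$. Its output $\tilde R=\tilde R(j,S)$ is *locally optimal*: no single addition or deletion increases $\mathrm{BIC}_{\rm reg}$. The score of $j$ [9, Eq. (5)] is
$$D(j|S)=\mathrm{BIC}_{\rm da}(S+j)-\mathrm{BIC}_{\rm da}(S)-\mathrm{BIC}_{\rm reg}(j|\tilde R),$$
where $\mathrm{BIC}_{\rm da}$ is the BIC of the Gaussian classification model.

Among the covariance forms of [1], we consider LDA ($[LC]$) and QDA ($[L_kC_k]$). With $s=|S|$, put
$$\Psi_{\rm LDA}(S)=n\ln\frac{\det T_S}{\det W_S}-s\ln n=-n\ln\left(1-d_S'T_S^{-1}d_S\right)-s\ln n,$$
$$\Psi_{\rm QDA}(S)=\Psi_{\rm LDA}(S)+\sum_{k=1}^2n_k\ln\frac{\det W_S}{\det W_{k,S}}-\frac{s(s+1)}2\ln n,$$
and $\Psi(\emptyset)=0$. Inserting the maximized likelihoods and the parameter counts gives, for either form,
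$$D(j|S)=\Psi(S+j)-\Psi(S)-e(j,S),\tag{1}$$
where
$$e(j,S)=\mathrm{BIC}_{\rm reg}(j|\tilde R)-\mathrm{BIC}_{\rm reg}(j|S)=(s-|\tilde R|)\ln n-n\ln\frac{\sigma^2(j|\tilde R)}{\sigma^2(j|S)}\le s\ln n.\tag{2}$$

### 2.2. The forward stepwise algorithm

The outer algorithm FSAC [9, Section 6.3] starts with the variable maximizing $D(j|\emptyset)$. It then alternates two steps, beginning with an inclusion.

- *Inclusion step.* The variable $j\notin S$ maximizing $D(j|S)$ is added if this score is positive.
- *Exclusion step.* The variable $j\in S$ minimizing $D(j|S\setminus\{j\})$ is removed if this score is negative.

(The exclusion test in [9] is printed with $j_I$, which we read as $j_E$.) Ties are broken by index. A successful step is called a *move*.

The search stops if its first inclusion step fails or if two consecutive steps fail. It is also told to stop if a step undoes the preceding one, but this cannot occur, since the same score would have to be both positive and negative. The complete procedure runs FSAC for each covariance form, and so returns nothing if one of these runs does not stop.

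## 3. Theoretical properties

### 3.1. Termination and cycling

We first record three elementary guarantees.

**Proposition 1.** *For LDA and QDA, FSAC stops*

1. *on every sample, if $\tilde R(j,S)$ is replaced by $S$;*
2. *on every sample, if $Q\le2$;*
3. *with probability tending to one as $n\to\infty$, if $Q$ is fixed and the sample comes from a fixed law with two nondegenerate Gaussian classes.*

Section 4 shows that part 2 fails for $Q=3$. Part 3 fails when $Q>n$, the setting for which the forward search was designed, even if no coefficient depends on $n$.

Let $Y$ be uniform on $\{\pm1\}$, let $\delta=(1/3,\dots,1/3)'\in\mathbb R^6$, and let
$$(X_1,\dots,X_6)\mid Y\sim\mathcal N(Y\delta,\,I-\delta\delta').$$
Put $F=X_1+X_2+X_3$ and $G=X_4+X_5+X_6$. Append the variables
$$P_u=F+G+\xi_u,\qquad V_{uv}=2F+\xi_u+\zeta_{uv},\qquad 1\le u,v\le\lfloor n^{0.55}\rfloor,\tag{3}$$
where the $\xi_u$ and $\zeta_{uv}$ are independent $\mathcal N(0,400)$ variables, independent of $(X,Y)$.

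This law belongs to the model collection of [9]. Its form is LDA, its discriminant set is $S_0=\{X_1,\dots,X_6\}$, and all the other variables are redundant.

**Theorem 2.** *For an i.i.d. sample of size $n$ from (3), with probability tending to one, FSAC for LDA never stops. It reaches $S_0$ and then repeats, for some random $u,v$, the cycle*
$$S_0\to S_0+P_u\to S_0+P_u+V_{uv}\to S_0+V_{uv}\to S_0 .$$

The proofs are given in Appendices A and B.

### 3.2. Prescribing the scores

Let $A,B$ be symmetric integer $Q\times Q$ matrices with zero diagonal, and let $g\in[0,\infty)^Q$. For $j\notin S$, define
$$z(j,S)=\#\Big\{i\in S:\ A_{ij}=0\ \text{ and }\ B_{ij}=\sum_{k\in S}A_{ik}A_{kj}\Big\}.\tag{4}$$
Set $\varepsilon=n^{-1/5}$ and $\delta_j=\eta\sqrt{1+g_j}$. Let $\Delta$ have diagonal entries $\sqrt2\,\eta$ and off-diagonal entries $\eta$. Denote by $\mathbb P_n$ the law with two equiprobable classes
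$$\mathcal N\left(\pm\delta,\ I+\varepsilon A+\varepsilon^2B-\delta\delta'\pm\Delta\right).$$
A sample of size $n$ is *$\tau$-close* if its class frequencies, means and covariances are entrywise within $\tau\eta$ of those of $\mathbb P_n$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $N\ge2$ bound $Q$ and all $|A_{ij}|$, $|B_{ij}|$ and $g_j$, and suppose that $\omega=\tau+n^{-1/10}\le N^{-c}$. Then $\mathbb P_n$ is well defined. On every $\tau$-close sample, for both LDA and QDA and all $j\notin S$, there is only one locally optimal set of regressors, and*
$$\left|\frac{D(j|S)}{\ln n}-\big(g_j-z(j,S)\big)\right|\le N^c\omega .$$

The proof is given in Appendix C. For fixed $A,B,g$ and $\tau>0$, an i.i.d. sample from $\mathbb P_n$ is $\tau$-close with probability tending to one, because its moment errors are $O_P(n^{-1/2})$.

### 3.3. Complexity

Formula (4) lets one variable act on the score of another without any reciprocal effect. This is enough to carry out computations.

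**Theorem 4.** *The following statements hold for LDA and for QDA.*

1. *Given a table of rational observations from two classes, with nonsingular class covariance matrices, it is PSPACE-complete to decide whether FSAC stops.*
2. *There is $c'>0$ such that, for every large $Q$, FSAC stops only after more than $2^{c'Q}$ moves on some table with $Q$ variables, and enters a cycle through more than $2^{c'Q}$ subsets on another.*

*The hard tables in part 1 and the tables in part 2 can be chosen with $n=Q^{O(1)}$, entries of $O(\ln Q)$ bits, class covariance eigenvalues in $[1/2,2]$, and $|D(j|S)|\ge\frac14\ln n$ for all $j\notin S$.*

Thus neither collinearity nor nearly vanishing scores are responsible. Since there are $2^Q$ subsets, the exponent in part 2 has the best possible order.

### 3.4. Separating the thresholds

The classical protection against cycling is a gap between two thresholds. For $a,b\ge0$, let FSAC$(a,b)$ include a variable only if its score exceeds $a\ln n$, and exclude one only if its score is below $-b\ln n$. Call the search *safeguarded* if $\tilde R$ is replaced by $S$ whenever the full regression has the larger BIC.

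**Theorem 5.** *The following statements hold for LDA and for QDA.*

1. *If $a+b<(\lfloor\sqrt Q\rfloor-1)^2$, there are laws $\mathbb P_n$ on $Q$ variables under which FSAC$(a,b)$, safeguarded or not, runs forever with probability tending to one.*
2. *If $a+b\ge Q-1$, the safeguarded FSAC$(a,b)$ stops on every sample.*

The critical gap of the safeguarded search is therefore $(Q-O(\sqrt Q))\ln n$. Theorems 4 and 5 are proved in Appendix D.

## 4. A numerical example

Take $Q=3$ and $n_1=n_2=500$. Consider any sample with class means $\pm d$ and total covariance matrix $T$, where
$$d=\begin{pmatrix}0.6\\0.09\\3.39\end{pmatrix},\qquad T=\begin{pmatrix}1&0&5\\0&1&1\\5&1&51\end{pmatrix}.$$
On $\{1\}$, $\{1,3\}$, $\{1,2,3\}$ and $\{1,2\}$, the quantity $d_S'T_S^{-1}d_S$ equals $0.36$, $0.36585$, $0.3717$ and $0.3681$ respectively. In particular $T-dd'$ is positive definite, so such samples exist.

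FSAR accepts a regressor when its squared partial correlation exceeds $1-n^{-1/n}\approx0.0069$. Variables 1 and 2 are uncorrelated, and every other squared marginal or partial correlation is at least $1/52$. For LDA, (1) gives the following scores.

| $j$ | $S$ | $\tilde R$ | Score |
|---|---|---|---|
| 3 | $\{1\}$ | $\{1\}$ | $1000\ln(0.64/0.63415)-\ln1000\approx2.27$ |
| 2 | $\{1,3\}$ | $\{1,3\}$ | $1000\ln(0.63415/0.6283)-\ln1000\approx2.36$ |
| 3 | $\{1,2\}$ | $\{1,2\}$ | $1000\ln(0.6319/0.6283)-\ln1000\approx-1.19$ |
| 2 | $\{1\}$ | $\emptyset$ | $1000\ln(0.64/0.6319)-2\ln1000\approx-1.08$ |

Variable 1 is selected first, and its scores all exceed 150. Hence FSAC repeats
$$\{1\}\to\{1,3\}\to\{1,2,3\}\to\{1,2\}\to\{1\}$$
forever. The inequalities are strict, so the cycle persists on an open set of samples.

The cause is that the order $1,3,2$ needs three regression coefficients, while the order $1,2,3$ needs two. This dependence on the order is familiar from directed graphical models [14]. Here it produces an apparent gain of $\ln n$ on each lap.

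## 5. Discussion

The results concern the search as specified in [9], in exact arithmetic. They do not bear on the exact maximizer of the criterion, and they do not say how often cycles occur in real data.

They do limit the possible repairs. An iteration cap, as in the clustering software [17], forces termination, but on a cycle the output depends on the cap. Stopping at the first repeated state also forces termination, but can take exponential time by Theorem 4. A gap between the thresholds must be nearly $Q\ln n$ by Theorem 5. A simpler remedy follows from Proposition 1: use the full regression during the search, as in [13], and select the regressors afterwards. This gives up the influence of sparse regressions on the choice of $S$, which was the motivation of [7].

## Appendix A. Proof of the termination properties

**Lemma 6.** *Suppose that $T_{S+j}$ has its eigenvalues in $[1/\kappa,\kappa]$, and let $\beta$ be the vector of empirical regression coefficients of $x^j$ on $x^S$. For every $R\subseteq S$,*
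$$0\le\ln\frac{\sigma^2(j|R)}{\sigma^2(j|S)}\le\kappa^2\|\beta_{S\setminus R}\|^2.\tag{A.1}$$
*If $R$ is locally optimal, then*
$$\|\beta_{S\setminus R}\|\le\kappa^2\sqrt{|S|}\,\eta.\tag{A.2}$$

**Proof.** Let $M$ be the residual covariance matrix of $x^{S\setminus R}$ given $x^R$. Its eigenvalues, like all the residual variances, lie in $[1/\kappa,\kappa]$. The identity
$$\sigma^2(j|R)-\sigma^2(j|S)=\beta_{S\setminus R}'M\beta_{S\setminus R}$$
gives (A.1).

The entries of $M\beta_{S\setminus R}$ are the partial covariances of $x^j$ with the omitted regressors, given $x^R$. If $R$ is locally optimal, each corresponding partial correlation $\rho$ satisfies $\rho^2\le-\ln(1-\rho^2)\le\eta^2$. Each entry is thus at most $\kappa\eta$ in absolute value, which gives (A.2). □

**Proof of Proposition 1.** In part 1, $e=0$ and every move increases $\Psi$.

In part 2, $e(j,\emptyset)=0$. Moreover $e(1,\{2\})=e(2,\{1\})$, since both are the same function of the empirical correlation. Subtracting this value from $\Psi(\{1,2\})$ yields a function which every move increases.

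In part 3, let $R^*$ be the support of the population regression of $x^j$ on $x^S$. By (A.2), $\tilde R\supseteq R^*$ with probability tending to one. By (A.1) and (2), $-O_P(1)\le e\le Q\ln n$.

Let $\psi(S)$ be the limit of $\Psi(S)/n$. We have $\Psi(S+j)-\Psi(S)=n\Gamma-k\ln n$, where $k\ge1$ and $\Gamma$ is a smooth nonnegative function of the empirical class frequencies and moments. If $\psi(S+j)>\psi(S)$, then $D(j|S)\to+\infty$ in probability. Otherwise $\Gamma$ attains its minimum zero at the population values, so $\Gamma=O_P(1/n)$ and $D(j|S)\to-\infty$.

With probability tending to one, inclusions therefore increase $\psi$ and exclusions preserve it. This excludes a cycle. □

## Appendix B. Proof of Theorem 2

All assertions hold with probability tending to one, and only scores with $|S|\le7$ are needed.

**Step 1: the discriminant variables.** Since $\ln Q=o(n)$ and products of the variables are uniformly subexponential, the empirical means and covariances converge uniformly. Sets of at most eight variables, together with $Y$, have finitely many possible covariance matrices, all nonsingular. Lemma 6 thus gives, uniformly in $(j,S)$,
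$$\tilde R\supseteq R^*\qquad\text{and}\qquad e(j,S)=o_P(n),$$
where $R^*$ is the support of the population regression. Consequently,
$$\frac{D(j|S)}n=\ln\frac{1-\rho^2(S)}{1-\rho^2(S+j)}+o_P(1)$$
uniformly, where $\rho^2(S)$ is the population squared multiple correlation of $Y$ with $x^S$.

The $X_i$ have total covariance matrix $I$, and each has covariance $1/3$ with $Y$. If $S\subsetneq S_0$, a further $X_i$ raises $\rho^2$ by $1/9$, and any other variable raises it by at most $2^2/400$. The first six variables selected are therefore those of $S_0$, and none is excluded meanwhile.

If $S\supseteq S_0$, the unique best linear predictor of $Y$ is $\delta'X$, which involves every $X_i$. So no $X_i$ is excluded as long as $|S|\le8$.

**Step 2: the scores of the redundant variables.** Let $S$ consist of $S_0$ and at most one other variable. Put
$$z=|S\setminus R^*|,\qquad\Lambda(j|S)=n\ln\frac{\sigma^2(j|R^*)}{\sigma^2(j|S,Y)}.$$
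Since $\sigma^2(j|S,Y)=\det W_{S+j}/\det W_S$, Eq. (1) reads
$$D(j|S)=\Lambda(j|S)-n\ln\frac{\sigma^2(j|R^*)}{\sigma^2(j|\tilde R)}-(1+z-k)\ln n,\qquad k=|\tilde R\setminus R^*|.\tag{B.1}$$
Given $(x^S,Y)$, the variable $x^j$ is Gaussian with constant variance. Its mean is listed below, where $u'\ne u$, $v'\neq v$ and $w$ is arbitrary.

| Case | $j$ | $S\setminus S_0$ | Conditional mean | $z$ |
|---|---|---|---|---|
| 1 | $P_u$ | none | $F+G$ | 0 |
| 2 | $V_{uv}$ | $P_u$ | $F-G+P_u$ | 0 |
| 3 | $V_{uv}$ | none | $2F$ | 3 |
| 4 | $P_u$ | $V_{uv}$ | $G+V_{uv}/2$ | 3 |
| 5 | $V_{uv'}$ | $V_{uv}$ | $F+V_{uv}/2$ | 3 |
| 6 | $P_{u'}$ | $P_u$ or $V_{uv}$ | $F+G$ | 1 |
| 7 | $V_{u'w}$ | $P_u$ or $V_{uv}$ | $2F$ | 4 |

In Cases 1 and 2, $D=\Lambda-\ln n$. In the other cases we must allow for a nonempty set $E=\tilde R\setminus R^*$ of superfluous regressors.

The set $\tilde R$ contains some of the $X_i$ and at most one other variable. If that variable is absent, the population precision matrix of $x^{\tilde R}$ is the identity. If it is present, with coordinate $t$, the precision matrix has the quadratic form
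$$\sum_i x_i^2+\frac1\nu\Big(t-\sum_ic_ix_i\Big)^2,\qquad |c_i|\le2,\quad\nu\ge400.$$
After scaling to unit diagonal, its off-diagonal entries are at most $1/10$ in absolute value. Hence $J=(T_{\tilde R}^{-1})_{EE}$, scaled in the same way, has largest eigenvalue at most $\lambda_z+o_P(1)$, where $\lambda_z=1+(z-1)/10$.

Let $\gamma$ be the fitted coefficients of $x^E$ in the regression on $\tilde R$. Deleting $i\in E$ raises the residual variance by $\gamma_i^2/J_{ii}$, and local optimality makes this at least $\eta^2\sigma^2(j|\tilde R)$. Deleting all of $E$ therefore raises it by
$$\gamma'J^{-1}\gamma\ge\frac{k\,\eta^2\,\sigma^2(j|\tilde R)}{\lambda_z+o_P(1)}.$$
Since $k/\lambda_z+z-k\ge z/\lambda_z$, Eq. (B.1) gives, uniformly,
$$D(j|S)\le\Lambda(j|S)-\big(1+z/\lambda_z-o_P(1)\big)\ln n.\tag{B.2}$$
For $z=1,3,4$, the constant $1+z/\lambda_z$ is respectively $2$, $3.5$ and more than $4$.

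**Step 3: extreme values.** Conditionally on the observations of $(x^S,Y)$, with both classes present, $e^{-\Lambda/n}$ has the $\mathrm{Beta}\big((n-|S|-2)/2,(z+1)/2\big)$ distribution. Thus, for fixed $t>0$,
$$P(\Lambda>t\ln n)=n^{-t/2+o(1)}.\tag{B.3}$$

Let $\hat u$ maximize $\Lambda(P_u|S_0)$, and let $\hat v(u)$ maximize $\Lambda(V_{uv}|S_0+P_u)$. The statistics of Case 1 are independent given the observations of $(X,Y)$. Those of Case 2 with $u=\hat u$ are independent given, in addition, all the $P_u$. By (B.3), both maxima exceed $1.05\ln n$. So the best scores in Case 1, and in Case 2 with $u=\hat u$, are positive.

Cases 3–5 comprise $O(n^{1.65})$ pairs $(j,S)$. A union bound gives $\Lambda\le3.4\ln n$ for all of them, and their scores are negative by (B.2).

For Cases 6 and 7, fix $u'$ and let $\hat u_{-u'}$ be the maximizer over $u\ne u'$. This index and $\hat v(\hat u_{-u'})$ do not depend on $\xi_{u'}$ or on the $\zeta_{u'w}$. Hence (B.3) remains valid for the two random sets $S$ which they define. Union bounds over $u'$ and over $(u',w)$ give $\Lambda\le1.2\ln n$ in Case 6 and $\Lambda\le2.3\ln n$ in Case 7. Now $\hat u_{-u'}=\hat u$ whenever $u'\ne\hat u$. By (B.2), all these scores are negative for $(u,v)=(\hat u,\hat v(\hat u))$.

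**Step 4: the cycle.** Write $P=P_{\hat u}$ and $V=V_{\hat u\hat v(\hat u)}$. From $S_0$, the search proceeds as follows.

1. It includes $P$ (Cases 1 and 3).
2. It excludes nothing (Case 1).
3. It includes $V$ (Cases 2, 6 and 7).
4. It excludes $P$ (Cases 2 and 4).
5. It includes nothing (Cases 4–7).
6. It excludes $V$ (Case 3).

No two consecutive steps have failed, and the next step is again an inclusion step at $S_0$. □

## Appendix C. Proof of Theorem 3

Write $O^*(t)$ for a quantity of norm at most $N^{c_0}t$, where $c_0$ is an absolute constant. The constant $c$ is chosen large compared with the finitely many $c_0$ below. Note that $\eta\le\varepsilon\le\omega$ and $\varepsilon^3\le\omega\eta$.

The class covariance matrices, nominal or empirical, are $I+O^*(\varepsilon)$. So are $W$ and $T$, and all these matrices have their eigenvalues in $[1/2,2]$. Moreover,
$$T=I+\varepsilon A+\varepsilon^2B+O^*(\tau\eta),\qquad d=\delta+O^*(\tau\eta),\qquad W_k-W=\pm\Delta+O^*(\tau\eta).$$

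**The regression term.** Expanding $T_S^{-1}$ shows that the coefficient of $x^i$ in the regression of $x^j$ on $x^S$ is
$$\beta_i=\varepsilon A_{ij}+\varepsilon^2\Big(B_{ij}-\sum_{k\in S}A_{ik}A_{kj}\Big)+O^*(\omega\eta).$$
Let $Z$ be the set counted in (4), and let $R^*=S\setminus Z$. Then $\beta_Z=O^*(\omega\eta)$. Since $A$ and $B$ are integer matrices, $|\beta_i|\ge\varepsilon^2/2$ for $i\in R^*$.

We have $\eta/\varepsilon^2=n^{-1/10}\sqrt{\ln n}=O(\sqrt\omega)$, so that $4\sqrt Q\,\eta<\varepsilon^2/2$. By (A.2), every locally optimal set contains $R^*$. By (A.1),
$$n\ln\frac{\sigma^2(j|R^*)}{\sigma^2(j|S)}=O^*(\omega^2)\ln n<\ln n .$$
Deleting an element of $Z$ from a set containing $R^*$ therefore increases the BIC. Hence $R^*$ is the only locally optimal set, and
$$e(j,S)=\big(z(j,S)+O^*(\omega)\big)\ln n.\tag{C.1}$$

**The classification term.** Since
$$d_S'T_S^{-1}d_S=\eta^2\Big(\sum_{i\in S}(1+g_i)+O^*(\omega)\Big),$$
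we obtain
$$\Psi_{\rm LDA}(S)=\Big(\sum_{i\in S}g_i+O^*(\omega)\Big)\ln n.\tag{C.2}$$

For QDA, put
$$E_k=W_S^{-1/2}(W_{k,S}-W_S)W_S^{-1/2}=\pm\Delta_S+O^*(\omega\eta).$$
As $n_1E_1+n_2E_2=0$, the linear terms cancel in the expansion
$$-\sum_kn_k\ln\det(I+E_k)=\frac n2\|\Delta_S\|_F^2+O^*(\omega)\ln n=\Big(\frac{s(s+1)}2+O^*(\omega)\Big)\ln n .$$
This offsets the additional penalty of QDA, so $\Psi_{\rm QDA}$ also satisfies (C.2). The theorem follows from (1), (C.1) and (C.2). □

## Appendix D. Proofs of Theorems 4 and 5

### D.1. State variables and control variables

Divide the variables into $q$ *state variables* and $Q-q\ge2$ *controls*. For integer $(Q-q)\times q$ matrices $C$ and $H$, take
$$A=\begin{pmatrix}\mathbf 1\mathbf 1'-I&C'\\C&0\end{pmatrix},\qquad B=\begin{pmatrix}0&H'\\H&0\end{pmatrix}.$$
Suppose that $S$ contains all the controls, and let $x\in\{0,1\}^q$ indicate its state variables. For a state variable $j$, Eq. (4) becomes
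$$z(j,S\setminus\{j\})=z_j(x):=\#\Big\{i:\ C_{ij}=0,\ \sum_kC_{ik}x_k=H_{ij}\Big\}.\tag{D.1}$$

A *test for $j$* is an integer equation $\sum_{k\ne j}c_kx_k=h$. It is implemented by one control $i$, with $C_{ij}=0$ and $H_{ij}=h$, and with $C_{ik}=c_k$ and $H_{ik}=1+\sum_l|c_l|$ for $k\ne j$. This control adds one to $z_j$ when the equation holds, and never contributes to another $z_k$.

A single test can recognize any given assignment of some state bits other than $x_j$, because the number of mismatches is affine in $x$. A control with $C_{ik}=0$ and $H_{ik}=1$ for all $k$ contributes nothing, and serves as padding.

Give all the state variables a common value $g_j=g_0$, and give the controls the value $g_0+Q$. When the error in Theorem 3 is at most $1/4$, every control score is at least $(g_0+3/4)\ln n$ and every state score is at most $(g_0+1/4)\ln n$. If $g_0\ge a$, FSAC$(a,b)$ therefore includes all the controls first and never excludes them. Its subsequent moves start from $x=0$ and are governed by (D.1). It stops exactly when no move is available.

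### D.2. Proof of Theorem 4

**Membership in PSPACE.** The exponentials of the scores, and of the BIC differences in FSAR, are products of powers of $n$ and of rational determinants, with integer exponents of polynomial size. All comparisons can thus be made exactly in polynomial time.

The future of the search depends only on $S$, the type of the next step, and whether the last step failed. It suffices to simulate $2^{Q+2}+1$ steps, which takes polynomial space.

**Programs.** Consider programs on bits $y_1,\dots,y_L$, with $L\ge3$ and given initial values. Instruction $t$ is $y_t\leftarrow\varphi_t(y)$, where $\varphi_t$ depends on at most two bits, neither of which is $y_t$. The instructions $1,\dots,L$ are executed cyclically, and the program halts when instruction $L$ writes 1.

Halting is PSPACE-hard for these programs. Indeed, the transition function of a polynomial-space Turing machine has a circuit of polynomial size. We evaluate its gates in topological order, copy its outputs back to its inputs, and let instruction $L$ write the acceptance bit. A rejecting configuration is left unchanged forever.

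**Simulation.** Use $3L$ state bits: the $y_t$, twins $y_t'$, and tokens $p_t$, with indices modulo $L$. Initially $y'=y$ and only the token $p_1$ equals 1. Complementing the bits which start at 1 turns this configuration into $x=0$ and turns tests into tests, so we may argue with the original bits.

Call instruction $t$ *complete* if $y_t=y'_t=\varphi_t(y)$. For $t=L$, require in addition that this value be 0. Give each bit a target value as follows.

- If $(p_{t-1},p_t)=(0,1)$, the target of both $y_t$ and $y'_t$ is $\varphi_t(y)$. Otherwise the target of each is the current value of its twin.
- The target of $p_t$ is 0 if $\sum_{l\notin\{t-1,t\}}p_l\in\{1,2\}$, or if $p_{t-1}=1$ and instruction $t-1$ is not complete. Otherwise it is 1.

No target depends on the bit itself. Apart from the two equations on the token sum, each rule involves at most five bits. A bounded number of tests per bit therefore ensures that $z_j=0$ exactly when the target of $x_j$ is 1. In particular $Q=O(L)$, and we may take $N=O(Q)$.

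Take $g_0=1/2$ and an error at most $1/4$ in Theorem 3. Then all scores have absolute value at least $\frac14\ln n$, and the available moves are exactly the changes of a bit to its target.

Suppose that $p_t$ is the only token equal to 1 and that all twins agree.

1. While instruction $t$ is not complete, only $y_t$ and $y_t'$ can move. In either order they take the value $\varphi_t(y)$, which does not depend on them.
2. If $t=L$ and this value is 1, no move remains and FSAC stops.
3. Otherwise instruction $t$ is complete, and the only move sets $p_{t+1}=1$.
4. With the two tokens $p_t$ and $p_{t+1}$ present, the only move sets $p_t=0$.

The starting situation is then restored, with $t+1$ in place of $t$. Thus FSAC executes the program, and stops if and only if the program halts.

**The data table.** Take $\tau=N^{-c}/8$, and let $n$ be the least power of two with $n^{-1/10}\le\tau$ and $n>2Q$. Let $Z$ consist of $Q$ nonconstant columns of the Sylvester–Hadamard matrix of order $n/2$. Then $Z'\mathbf 1=0$ and $Z'Z=(n/2)I$.

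If $\mu_k$ and $\Sigma_k$ are the class parameters of $\mathbb P_n$, the rows of $\mathbf 1\mu_k'+Z\Sigma_k^{1/2}$ have exactly these moments. Since $n=Q^{O(1)}$, approximating the entries with $O(\ln Q)$ binary digits leaves the sample $\tau$-close. The matrices $\Sigma_k$ are close to $I$, so the binomial series gives their square roots to this precision in polynomial time. This proves part 1 and the stated properties of the tables.

**Long runs.** An $m$-bit counter is incremented by a circuit with $O(m)$ gates. Start it at zero. If instruction $L$ writes the overflow bit, FSAC stops after at least $2^m$ moves. If it writes the constant 0, FSAC enters a cycle containing all $2^m$ counter values. Since $O(m)$ variables are used, padding gives part 2 for every large $Q$. □

### D.3. Proof of Theorem 5

For part 1, put $h=a+b$, $r=\lfloor\sqrt h\rfloor+1$ and $q=r+1$. The hypothesis gives $q^2\le Q$. Since $(r-1)^2\le h<r^2$, there is $\theta\in(0,r)$ such that
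$$r(r-1)<h+\theta<r^2 .$$

For each $k\le q$, create $r$ controls whose row of $C$ is the $k$th unit vector, with $H_{ij}=\mathbb 1\{k>j\}$. Together with the state variables this uses $q+rq=q^2$ variables, and the others are padding. By (D.1),
$$z_j(x)=r\big(\#\{k<j:x_k=0\}+\#\{k>j:x_k=1\}\big)\in\{0,r,\dots,r^2\}.$$

Take $g_0=a+\theta$. By Theorem 3, the scores of the state variables, divided by $\ln n$, converge in probability to $a+\theta-z_j(x)$. With probability tending to one, $j$ can therefore enter exactly when $z_j=0$, and leave exactly when $z_j=r^2$.

Starting from $x=0$, the state variables enter in the order $1,\dots,q$, leave in the same order, and start again. The safeguard has no effect, because the only locally optimal regression is also globally optimal.

For part 2, the safeguard and (2) give $0\le e\le(Q-1)\ln n$. By (1), an inclusion raises $\Psi$ by more than $a\ln n$. An exclusion lowers it by less than $(Q-1-b)\ln n\le a\ln n$. Every move thus increases $\Psi(S)-a|S|\ln n$, and the search stops. □
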